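\documentclass{article}

\usepackage{geometry}
\newgeometry{vmargin={20mm}, hmargin={35mm,35mm}}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage{lmodern}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

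\title{Avoiding Saddle Points by Laplacian Smoothing:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gradient methods converge to a saddle point when they start in its attraction region. For a canonical quadratic function on $\R^n$, the main theorem of [Kreusser, Osher and Wang, arXiv:1901.06827] asserts that modified Laplacian smoothing gradient descent (mLSGD) shrinks this region to an explicit subspace $\cW$ of dimension $\lfloor (n-1)/2\rfloor$. This theorem is false as stated, so it cannot be proved at full strength. We give an exact counterexample and show that the attraction region has dimension $n-1$ for every admissible smoothing schedule. We then give a short proof of a sharp corrected theorem: points of $\cW$ are attracted under every schedule, while any other starting point escapes for all but at most $\lfloor n/2\rfloor$ final values of the smoothing parameter. The proof needs the form of just one eigenvector.
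\end{abstract}

\section{Introduction}

Many learning tasks lead to the minimization of a nonconvex function $f\colon\R^n\to\R$ by gradient descent (GD). Since the gradient vanishes at saddle points as well as at minimizers, GD can converge to either. Common remedies perturb the iterates at random \cite{Jin} or use second derivatives \cite{NP}.

The starting points from which a method converges to a given saddle point form its \emph{attraction region}. For GD with small steps and a strict saddle point, this region has measure zero \cite{Lee16,Lee19}, and similar results hold when the iteration map changes with time \cite{MB,PPW}. These results say that the region is small. They do not say whether a time-dependent method can lower its dimension.

Kreusser, Osher and Wang \cite{KOW} address this question for a variant of Laplacian smoothing gradient descent (LSGD) \cite{LSGD}. Their modified LSGD (mLSGD) is
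\begin{equation}\label{eq:mlsgd}
\bx^{k+1}=\bx^k-\eta\,(\bI-\sigma(k)\bL)^{-1}\nabla f(\bx^k),
\end{equation}
where $\bL$ is the periodic discrete Laplacian and the schedule $\sigma(k)$ is positive, monotonic and bounded. Their main theorem concerns
\begin{equation}\label{eq:objective}
f(\bx)=\frac12\left(x_1^2+\dots+x_{n-1}^2-x_n^2\right),\qquad n\ge 2,
\end{equation}
with step size $0<\eta<1$, the range used in its proof. A positive factor in front of $f$ can be absorbed into $\eta$. Let
\begin{equation}\label{eq:W}
\cW=\{\bx\in\R^n\colon x_n=0,\ x_{n-j}=-x_j \text{ for } 1\le j\le n-1\}.
\end{equation}
Theorem 1 of \cite{KOW} asserts the following.\footnote{Numbered references to \cite{KOW} are to the arXiv version. The abstract of the journal version announces the same dimension. For even $n$, \eqref{eq:W} includes the condition $x_{n/2}=0$, as do the eigenvectors that span $\cW$ in \cite{KOW}.}
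\begin{quote}
$(\ast)$ If $\sigma(k)$ is constant from some index $k_0>n-\lfloor (n-1)/2\rfloor$ on, then the attraction region of $\zero$ is $\cW$, of dimension $\lfloor (n-1)/2\rfloor$, and from all other starting points the scheme converges to the minimizer of $f$.
\end{quote}
The function \eqref{eq:objective} has no minimizer, and the argument in \cite{KOW} aims at unboundedness of the iterates. We therefore read the last clause as $f(\bx^k)\to-\infty$, and then say that $\bx^0$ \emph{escapes}. Our counterexample converges to the saddle point itself, so it does not depend on this reading.

\subsection{Our Contribution}

We do not prove $(\ast)$, because it is false. We refute it, and we prove a corrected statement for the same functions, step sizes and subspace $\cW$. We are not aware of an earlier correction, or of an argument for $(\ast)$ other than the one in \cite{KOW}.

\paragraph{The attraction region is a hyperplane}
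For every $n\ge2$ and every schedule allowed in $(\ast)$, the attraction region has dimension $n-1$. Once $\sigma$ is constant, a whole hyperplane is attracted, and the finitely many earlier steps only replace it by its preimage under an invertible matrix. We also show that bounded schedules which never become constant do not lower the dimension.

\paragraph{A sharp corrected theorem}
What fails in $(\ast)$ is the order of the quantifiers. No schedule works for all $\bx^0\notin\cW$. However, given $\bx^0\notin\cW$ and $\sigma(0),\dots,\sigma(k_0-1)$, every value of $\sigma(k_0)$ leads to escape, with at most $\lfloor n/2\rfloor$ exceptions. This bound is attained. As a consequence, the conclusion of $(\ast)$ holds for the best of $\lfloor n/2\rfloor+1$ runs, and it holds at all rational starting points for a single suitable schedule.

\paragraph{A short proof}
In \cite{KOW}, all $n$ eigenvectors of the iteration matrix are analyzed through a boundary value problem, with cases according to the eigenvalue and the parity of $n$. We need only the form of the unstable eigenvector, which can be read off from its eigenvalue equation. No result of \cite{KOW} is assumed.

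The splitting of $\R^n$ into even and odd vectors, and the idea of exploiting the motion of the unstable eigenvector with $\sigma$, are due to \cite{KOW}. Lemma~\ref{lem:constant} is the standard analysis of GD on a quadratic, as in \cite{Lee16}, in another inner product. Lemma~\ref{lem:basis} combines two classical devices: the resolvent formula for eigenvectors of a rank-one modification \cite{Golub}, and the passage from rational to polynomial Krylov spaces by clearing denominators \cite{Ruhe}.

\subsection{Notation}
Matrices and vectors are written in boldface, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. Coordinates are indexed modulo $n$, so that $x_0=x_n$. We put $\be=[0,\dots,0,1]^T$ and $m=\lfloor n/2\rfloor$. The spaces of even and odd vectors,
\[
\cV=\{\bx\colon x_{-j}=x_j\text{ for all }j\},\qquad
\cW=\{\bx\colon x_{-j}=-x_j\text{ for all }j\},
\]
are orthogonal complements, and the second is the space \eqref{eq:W}. The free coordinates of an even vector are $x_0,\dots,x_m$. Hence
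\[
\dim\cV=m+1,\qquad \dim\cW=n-m-1=\lfloor (n-1)/2\rfloor.
\]

\subsection{Organization}
Section~\ref{sec:algorithm} sets up the iteration and presents the counterexample. Section~\ref{sec:specific} contains the corrected theorem and its complete proof. Section~\ref{sec:extension} treats general quadratic functions and bounded schedules, and Section~\ref{sec:conclusion} concludes.

\section{Algorithm}\label{sec:algorithm}

\subsection{LSGD and the modified LSGD}
The Laplacian is the symmetric matrix given by $(\bL\bx)_j=x_{j-1}-2x_j+x_{j+1}$. Put $\bA_\sigma=\bI-\sigma\bL$. Since $-\bx^T\bL\bx=\sum_{j=1}^n(x_{j+1}-x_j)^2$, the matrix $-\bL$ is positive semidefinite and
\begin{equation}\label{eq:A}
\|\bx\|^2\le\bx^T\bA_\sigma\bx\le(1+4\sigma)\|\bx\|^2\qquad\text{for }\sigma\ge0.
\end{equation}
For $f(\bx)=\frac12\bx^T\bB\bx$ with $\bB$ symmetric, the scheme \eqref{eq:mlsgd} reads $\bx^k=\bPhi_k\bx^0$, where
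\[
\bM_\sigma=\bI-\eta\bA_\sigma^{-1}\bB,\qquad
\bPhi_k=\bM_{\sigma(k-1)}\cdots\bM_{\sigma(0)},\qquad \bPhi_0=\bI.
\]
LSGD is the case of a constant schedule. The attraction region is the linear subspace
\[
\cS=\{\bx\in\R^n\colon\bPhi_k\bx\to\zero\text{ as }k\to\infty\}.
\]
Until Section~\ref{sec:extension}, we assume that $0<\eta<1$ and that $f$ is given by \eqref{eq:objective}, that is,
\[
\bB=\bI-2\be\be^T.
\]
Both $\bL$ and this $\bB$ commute with the reflection $j\mapsto-j$ of the coordinates. Thus $\cV$ and $\cW$ are invariant under them, and under all matrices formed from them by linear combinations, products and inverses.

\subsection{A counterexample in two dimensions}\label{sec:example}
Let $n=2$, $\eta=1/2$ and $k_0=3$. Then $\cW=\{\zero\}$ and\footnote{Section 2.2 of \cite{KOW} writes this matrix with $\sigma$ in place of $2\sigma$. For that convention, double the values of $\sigma(k)$ in the table.}
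\[
\bA_\sigma=\begin{bmatrix}1+2\sigma&-2\sigma\\-2\sigma&1+2\sigma\end{bmatrix}.
\]
One step of the scheme is equivalent to $\bA_{\sigma(k)}(\bx^k-\bx^{k+1})=\frac12\bB\bx^k$, which can be checked in each row of the following table.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$k$ & $\sigma(k)$ & $\bx^k$ & $\bx^{k+1}$ & $\bA_{\sigma(k)}(\bx^k-\bx^{k+1})$\\
\midrule
$0$ & $3/16$ & $[11,3]^T$ & $[7,3]^T$ & $\frac12[11,-3]^T$\\[2pt]
$1$ & $3/8$ & $[7,3]^T$ & $[5,3]^T$ & $\frac12[7,-3]^T$\\[2pt]
$2$ & $3/4$ & $[5,3]^T$ & $[4,3]^T$ & $\frac12[5,-3]^T$\\[2pt]
$3$ & $12$ & $[4,3]^T$ & $\frac{13}{14}[4,3]^T$ & $\frac12[4,-3]^T$\\
\bottomrule
\end{tabular}
\end{center}
Set $\sigma(k)=12$ for all $k\ge3$. This schedule is positive, increases strictly up to $k_0$ and is constant afterwards, so it meets every hypothesis of $(\ast)$. Yet $\bx^0\notin\cW$ and
\[
\bx^k=\left(\tfrac{13}{14}\right)^{k-3}[4,3]^T\to\zero\qquad(k\ge3).
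\]

\begin{remark}[The step that fails]
The proof in \cite{KOW} expands $\bx^k$ in eigenvectors of $\bM_{\sigma(k)}$. It asserts that the coefficient of the unstable eigenvector, once nonzero, stays nonzero, because unstable eigenvectors for different $\sigma$ are not orthogonal. But when the basis changes, the stable components also contribute to the new unstable coefficient, and the contributions can cancel. In the example, $\bx^2$ is not an eigenvector of $\bM_{\sigma(2)}$, so its unstable coefficient is nonzero, whereas $\bx^3$ is a stable eigenvector of $\bM_{\sigma(3)}$.
\end{remark}

\section{When the Modified LSGD Avoids Saddle Points}

\subsection{Specific class of functions}\label{sec:specific}
We first describe the dynamics for a fixed $\sigma$, and then compare different values of $\sigma$.

\begin{lemma}\label{lem:constant}
Let $\sigma>0$. Then $\bM_\sigma$ is invertible, and $\bA_\sigma^{-1}\bB$ has exactly one negative eigenvalue, which is simple. Let $\bp_\sigma$ be an associated eigenvector and $\cH_\sigma=(\bB\bp_\sigma)^\perp$. As $k\to\infty$,
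\[
\bM_\sigma^k\bx\to\zero\quad\text{if }\bx\in\cH_\sigma,\qquad
f(\bM_\sigma^k\bx)\to-\infty\quad\text{if }\bx\notin\cH_\sigma.
\]
\end{lemma}

\begin{proof}
The matrix $\bA_\sigma^{-1}\bB$ is self-adjoint for the inner product defined by $\bA_\sigma$. It therefore has an $\bA_\sigma$-orthonormal eigenbasis $\mathbf u_1,\dots,\mathbf u_n$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. For $\bx=\sum_i\alpha_i\mathbf u_i$ we have
\[
f(\bx)=\frac12\sum_i\lambda_i\alpha_i^2,\qquad
\bM_\sigma^k\bx=\sum_i(1-\eta\lambda_i)^k\alpha_i\mathbf u_i.
\]
Comparing the first formula with \eqref{eq:objective}, Sylvester's law of inertia gives $\lambda_{n-1}>0>\lambda_n$. By \eqref{eq:A}, $|\lambda_i|=|\mathbf u_i^T\bB\mathbf u_i|\le\|\mathbf u_i\|^2\le1$. So $1-\eta\lambda_i$ lies in $(0,1)$ for $i<n$ and exceeds $1$ for $i=n$. Hence $\bM_\sigma$ is invertible, $\bM_\sigma^k\bx\to\zero$ if $\alpha_n=0$, and $f(\bM_\sigma^k\bx)\to-\infty$ otherwise. Finally, $\mathbf u_n^T\bB\bx=\lambda_n\alpha_n$, so $\alpha_n=0$ if and only if $\bx\in\cH_\sigma$.
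\end{proof}

\begin{lemma}\label{lem:basis}
For any distinct $\sigma_0,\dots,\sigma_m>0$, the vectors $\bp_{\sigma_0},\dots,\bp_{\sigma_m}$ form a basis of $\cV$. Consequently, $\cH_{\sigma_0}\cap\dots\cap\cH_{\sigma_m}=\cW$.
\end{lemma}

\begin{proof}
For $s>0$, the matrix $s\bI-\bL$ is positive definite. Put
\[
\bq(s)=(s\bI-\bL)^{-1}\be\in\cV,\qquad g(s)=\be^T\bq(s)>0.
\]
By definition, $\bA_\sigma\bp_\sigma=-\mu\bB\bp_\sigma$ for some $\mu>0$. With $s=s_\sigma:=(1+\mu)/\sigma$, this equation becomes
\[
\sigma(s\bI-\bL)\bp_\sigma=2(\sigma s-1)(\be^T\bp_\sigma)\,\be.
\]
So we may scale $\bp_\sigma$ to equal $\bq(s_\sigma)$. The equation then says that $\sigma=2(\sigma s-1)g(s)$, or
\begin{equation}\label{eq:secular}
\frac1\sigma=s_\sigma-\frac1{2g(s_\sigma)}.
\end{equation}
In particular, $s_\sigma$ determines $\sigma$, and the numbers $s_i:=s_{\sigma_i}$ are distinct.

Suppose that $\sum_{i=0}^m c_i\bq(s_i)=\zero$. Multiplying by $\prod_{j=0}^m(s_j\bI-\bL)$ gives
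\[
P(\bL)\be=\zero,\qquad\text{where }P(t)=\sum_{i=0}^m c_i\prod_{j\ne i}(s_j-t).
\]
Assume that $P\ne0$, and let $d\le m$ be its degree. Since $d\le n/2$, the index $d$ is at distance $d$ from the index $0$ on the cycle. The off-diagonal entries of $\bL$ are positive between neighbors and zero otherwise. Hence $(\bL^j\be)_d=0$ for $j<d$ and $(\bL^d\be)_d>0$, which contradicts $P(\bL)\be=\zero$. Thus $P=0$, and setting $t=s_i$ gives $c_i=0$.

The $m+1$ vectors $\bp_{\sigma_i}$ are therefore a basis of $\cV$. So are the vectors $\bB\bp_{\sigma_i}$, and $\bigcap_i\cH_{\sigma_i}=\cV^\perp=\cW$.
\end{proof}

The corrected form of $(\ast)$ now follows. It needs neither monotonicity of the schedule nor a lower bound on $k_0$.

\begin{theorem}\label{th:main}
Let $n\ge2$, $0<\eta<1$, and let $f$ be given by \eqref{eq:objective}. Fix $k_0\ge0$ and positive numbers $\sigma(0),\dots,\sigma(k_0-1)$. For $\tau>0$, let $\cS_\tau$ be the attraction region of \eqref{eq:mlsgd} with $\sigma(k)=\tau$ for all $k\ge k_0$.
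\begin{enumerate}
\item[(a)] For every $\tau$, we have $\dim\cS_\tau=n-1$, and every $\bx^0\notin\cS_\tau$ escapes.
\item[(b)] For any $m+1=\lfloor n/2\rfloor+1$ distinct values $\tau_0,\dots,\tau_m>0$,
\[
\cS_{\tau_0}\cap\dots\cap\cS_{\tau_m}=\cW,\qquad\dim\cW=\lfloor(n-1)/2\rfloor.
\]
Thus every $\bx^0\in\cW$ is attracted for all $\tau$, and every $\bx^0\notin\cW$ escapes for all but at most $\lfloor n/2\rfloor$ values of $\tau$.
\item[(c)] For any $\lfloor n/2\rfloor$ prescribed values of $\tau$, some $\bx^0\notin\cW$ is attracted for all of them.
\end{enumerate}
\end{theorem}

\begin{proof}
The matrix $\bPhi=\bPhi_{k_0}$ does not depend on $\tau$. It is invertible by Lemma~\ref{lem:constant} and leaves $\cW$ invariant, so $\bPhi^{-1}\cW=\cW$. Since $\bx^{k_0+l}=\bM_\tau^l\bPhi\bx^0$, Lemma~\ref{lem:constant} shows that
\[
\cS_\tau=\bPhi^{-1}\cH_\tau
\]
and that all other points escape. This proves (a). By Lemma~\ref{lem:basis}, $\bigcap_i\cS_{\tau_i}=\bPhi^{-1}\cW=\cW$, which proves (b). For (c), any $m$ hyperplanes through $\zero$ meet in a space of dimension at least $n-m>\dim\cW$.
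\end{proof}

Part (a) shows that $(\ast)$ fails for every schedule. Part (b) gives two deterministic ways to recover its conclusion.

\begin{corollary}\label{cor:recover}
In the setting of Theorem~\ref{th:main}, the following hold.
\begin{enumerate}
\item[(a)] Run the scheme from $\bx^0$ with $\lfloor n/2\rfloor+1$ distinct values of $\tau$, and let $\bz^k$ be a $k$th iterate with the least value of $f$ among these runs. Then $\bz^k\to\zero$ if $\bx^0\in\cW$, and $f(\bz^k)\to-\infty$ otherwise.
\item[(b)] Let $\eta$ and $\sigma(0),\dots,\sigma(k_0-1)$ be rational, and let $\tau$ be transcendental. Then every $\bx^0\in\Q^n\setminus\cW$ escapes.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{th:main}, all the runs converge to $\zero$ if $\bx^0\in\cW$, and at least one escapes otherwise. This proves (a).

For (b), fix $\bx^0\in\Q^n\setminus\cW$. By Cramer's rule, $g(s)$ and $R(s)=\bq(s)^T\bB\bPhi\bx^0$ are rational functions with rational coefficients. For any $\tau>0$, we have $\bx^0\in\cS_\tau$ if and only if $R(s_\tau)=0$, so $R$ is not identically zero by Theorem~\ref{th:main}(b). Hence $\bx^0\in\cS_\tau$ forces $s_\tau$ to be algebraic, and then $\tau$ is algebraic by \eqref{eq:secular}.
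\end{proof}

\subsection{Extension to quadratic functions and bounded schedules}\label{sec:extension}
The experiments in \cite{KOW} use the schedule $\sigma(k)=(k+1)/(k+2)$, which never becomes constant. One might hope that such schedules lower the dimension of the attraction region. The next theorem rules this out. Its proof uses $f$ as an indefinite Lyapunov function, a classical technique for inertia theorems and dichotomies; see \cite{Cain,KZ}. It is independent of Section~\ref{sec:specific}.

\begin{theorem}\label{th:general}
Let $f(\bx)=\frac12\bx^T\bB\bx$, where $\bB$ is symmetric and invertible with $r\ge1$ positive eigenvalues, counted with multiplicity. Suppose that $0<\eta<2/\|\bB\|$ and $0\le\sigma(k)\le C$ for all $k$. Then the attraction region $\cS$ of \eqref{eq:mlsgd} has dimension $r$, and every $\bx^0\notin\cS$ escapes.
\end{theorem}

\begin{proof}
Put $\bd=\bA_{\sigma(k)}^{-1}\bB\bx^k$. By \eqref{eq:A}, we have $\|\bx^k\|\le(1+4C)\|\bB^{-1}\|\|\bd\|$ and
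\[
f(\bx^{k+1})-f(\bx^k)=-\eta\,\bd^T\bA_{\sigma(k)}\bd+\frac{\eta^2}2\bd^T\bB\bd
\le-\eta\Bigl(1-\frac{\eta\|\bB\|}2\Bigr)\|\bd\|^2\le-\gamma\|\bx^k\|^2,
\]
with $\gamma>0$ independent of $k$. So $f(\bx^k)$ is nonincreasing. Either it tends to $-\infty$, or $\sum_k\|\bx^k\|^2<\infty$, in which case $\bx^k\to\zero$ and $f(\bx^k)$ decreases to $0$. This proves the statement on escape and shows that
\[
\cS=\{\bx\colon f(\bPhi_j\bx)\ge0\text{ for all }j\ge0\}.
\]
In particular, the subspace $\cS$ meets the negative spectral subspace of $\bB$ only in $\zero$, so $\dim\cS\le r$.

Conversely, the preimage under $\bPhi_k$ of the positive spectral subspace of $\bB$ has dimension at least $r$. Choose $\bU_k\in\R^{n\times r}$ with orthonormal columns in this preimage. For $\bz\in\R^r$ and $j\le k$,
\[
f(\bPhi_j\bU_k\bz)\ge f(\bPhi_k\bU_k\bz)\ge0.
\]
A subsequence of $(\bU_k)$ converges to a matrix $\bU$ with orthonormal columns. In the limit, $f(\bPhi_j\bU\bz)\ge0$ for all $j$ and $\bz$. Hence $\cS$ contains the range of $\bU$, and $\dim\cS\ge r$.
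\end{proof}

\begin{remark}
The two numerical examples in \cite{KOW} have $n=2$, $r=1$, $\eta=0.1$ and $\|\bB\|\le3+\sqrt{37}<10$. By Theorem~\ref{th:general}, each has a whole line of attracted starting points. A search over a finite grid can miss this line.
\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}
For a nondegenerate quadratic function, a bounded smoothing schedule fixed in advance can move the attraction region, but it leaves the dimension equal to that for GD. For the canonical function \eqref{eq:objective}, the subspace found by Kreusser, Osher and Wang still has an exact meaning. It is the set of starting points attracted under every eventually constant schedule, and $\lfloor n/2\rfloor+1$ schedules are necessary and sufficient to cut it out. Since $k_0=0$ is allowed in Theorem~\ref{th:main}, the standard LSGD already has this property.

All of these statements concern limits in exact arithmetic. They give no uniform bound on the time needed to escape, and they do not cover rules that choose $\sigma(k)$ from the iterates.

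\end{document}
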